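# Filtering Accuracy of Rolling Diffusion Data Assimilation from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling Diffusion Data Assimilation (RDA) estimates a hidden state by repeatedly re-noising and denoising a window of frames. Chen et al. (2026) bound its limiting total variation error by $2\rho_N^H$, where $H$ is the history length. Their proof invokes the convergence theorem for general state space Markov chains and a stability theorem for nonlinear filters. We replace both by one triangle inequality, applied twice. The resulting proof uses only basic measure theory and recovers the full theorem, including its explicit constant. We also show that the existence of $\rho_N\in(0,1)$ requires neither strong mixing nor Markov dynamics. Those assumptions are needed only for the explicit constant.

## 1 Introduction

Filtering asks for the law $\pi_n=p(x_n\in\cdot\mid y_{1:n})$ of a hidden state given the observations received so far. RDA (Chen et al., 2026) approximates this law using a window of $H$ past frames, the current frame and $W$ future frames. After $K$ denoising passes, it outputs a sample $\widehat x_n^{[K]}$ and advances the window. With exact denoising, its guarantee rests on two comparisons:

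$$\text{(Sampling)}\qquad \mathrm{Law}(\widehat x_n^{[K]})\longrightarrow p(x_n\in\cdot\mid y_{n-H:n})\quad\text{as }K\to\infty,$$

$$\text{(Truncation)}\qquad \big\|p(x_n\in\cdot\mid y_{n-H:n})-\pi_n\big\|\le 2\rho_N^H .$$

The existing proof imports a theorem for each. For the first, it checks reversibility, irreducibility and aperiodicity, applies Roberts & Rosenthal (2004, Theorem 4), and then removes an exceptional set of starting points. For the second, it applies Cappé et al. (2005, Proposition 4.3.23). Most of the work lies inside these two citations.

We derive both comparisons from a **cancellation inequality**, a form of Doeblin's classical computation with a one-line proof. In each case it gives a scalar linear recursion for the error. No ergodic theorem, filter stability theorem or lemma of Chen et al. is used.

## 2 Preliminaries

For a finite signed measure $\xi$, a kernel $L$ and a function $g$, write

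$$\xi(g)=\int g\,\mathrm d\xi,\qquad \xi L=\int\xi(\mathrm du)L(u,\cdot),\qquad Lg=\int L(\cdot,\mathrm dv)g(v).$$

The variation measure of $\xi$ is $|\xi|$, and its total variation norm is $\|\xi\|=|\xi|(1)$. As in Chen et al., two probability measures are at distance at most 2, with equality exactly when they are mutually singular. All convergence of measures is in this norm.

### 2.1 Data assimilation

Let $(x_i)$ be a random trajectory in a Borel set $\mathsf X\subseteq\mathbb R^{d_x}$. Given the trajectory, the observations are independent with densities $\ell_i(x_i,\cdot)$. We fix a record $y_{1:N}$ and abbreviate $\ell_i(x)=\ell_i(x,y_i)$. For $1\le j\le i\le N$, set

$$\gamma_{j,i}(A)=\mathbb E\Big[\mathbf 1_A(x_i)\prod_{k=j}^{i}\ell_k(x_k)\Big].\tag{1}$$

The full filter and the truncated filter $p(x_n\in\cdot\mid y_{n-H:n})$ are

$$\pi_n=\frac{\gamma_{1,n}}{\gamma_{1,n}(1)},\qquad \pi_n^H=\frac{\gamma_{n-H,n}}{\gamma_{n-H,n}(1)}.$$

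A pair $(n,H)$ with $1\le H<n\le N$ is *admissible* if both denominators are positive and finite.

### 2.2 Rolling diffusion with exact denoising

We recall the idealized procedure of Chen et al. (2026, Appendix D). Fix $H,W\ge1$ and $H<n_0\le N$, and suppose that $(n,H)$ is admissible for $n_0\le n\le N$.

**Window posterior.** Take the law of $x_{n-H:n+W}$ with independent Gaussian noise added to the last $W$ frames. Weighting it by $\prod_{i=n-H}^n\ell_i(x_i)$ and normalizing gives the window posterior $\Pi_n$. Since the past and current frames are clean, the current-frame marginal of $\Pi_n$ is $\pi_n^H$.

**Conditional updates.** Re-noising adds a centered Gaussian vector with a fixed positive-definite covariance. Its transition density $r(z\mid u)$ is therefore continuous, strictly positive and bounded by a constant $\bar r$. Denoising is the corresponding Bayes conditional:

$$R(u,\mathrm dz)=r(z\mid u)\,\mathrm dz,\qquad D_n(z,\mathrm du)=\frac{r(z\mid u)\,\Pi_n(\mathrm du)}{m_n(z)},\tag{2}$$

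where $m_n(z)=\int r(z\mid u)\,\Pi_n(\mathrm du)\in(0,\bar r]$. Re-noising followed by denoising has kernel $M_n=RD_n$.

**Roll-out.** A Markov kernel $S_n$ turns the finished window at time $n$ into the noisy input at time $n+1$. Its form will not matter. With $K$ passes at every time, the input and output laws satisfy

$$\Lambda_n^{[K]}=\mu_n^{[K]}D_nM_n^{K-1},\qquad \mu_{n+1}^{[K]}=\Lambda_n^{[K]}S_n.\tag{3}$$

The initial law $\mu_{n_0}^{[K]}=\mu_{n_0}$ is arbitrary, and neither it nor $S_n$ depends on $K$. The law of $\widehat x_n^{[K]}$ is the current-frame marginal of $\Lambda_n^{[K]}$.

## 3 Method

### 3.1 The cancellation inequality

If a kernel sends part of the mass at each point to a common distribution, then positive and negative mass arriving there cancel.

**Lemma 1** (Cancellation). *Let $L$ be a nonnegative kernel with $L1$ bounded. Suppose that $L(u,\cdot)\ge a(u)\nu$ for all $u$, where $a\ge0$ is measurable and $\nu$ is a probability measure. Then, for every finite signed measure $\xi$,*

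$$|\xi L|\le|\xi|L-\big(|\xi|(a)-|\xi(a)|\big)\,\nu .\tag{4}$$

*Proof.* The kernel $T(u,\cdot)=L(u,\cdot)-a(u)\nu$ is nonnegative, so $|\xi L|=|\xi T+\xi(a)\nu|\le|\xi|T+|\xi(a)|\nu$, which is (4). □

Taking $a=0$ shows that Markov kernels, including marginalization, do not increase the norm.

### 3.2 Applying the inequality to filtering

**Sampling error.** We take $a$ to be a multiple of the indicator of a large ball. Then (4) contracts the error up to the mass outside the ball. The Bayes formula (2) keeps that mass small over all passes.

**Truncation error.** We take $a$ proportional to the likelihood of the observations still to be assimilated. Then $\xi(a)=0$, and (4) is a contraction with no remainder.

These two choices prove the main theorem of Chen et al. (2026, Theorems 1 and 3).

**Theorem 1.** *In the setting of Section 2, there is $\rho_N\in(0,1)$, determined by the physical model and $y_{1:N}$ and independent of $K,n,H,W$, such that for $n_0\le n\le N$ the following limit exists and satisfies*

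$$\lim_{K\to\infty}\big\|\mathrm{Law}(\widehat x_n^{[K]})-\pi_n\big\|\le2\rho_N^H .$$

*Under strong mixing (Assumption 1), $\rho_N$ can be taken to be the explicit constant of Chen et al.*

*Proof.* This is contained in Theorem 3, proved in Appendix A. □

## 4 Related Works

**Convergence of the sampler.** The kernel $M_n$ is a data augmentation chain (Tanner & Wong, 1987), known for Gaussian noise as the proximal sampler (Lee et al., 2021). Convergence of such chains can also be proved by iterated conditional expectations (Diaconis et al., 2010) or by coupling (Kulik & Scheutzow, 2014).

The closest elementary treatment is that of Forré (2026), who also exploits the fact that domination by a multiple of the invariant law persists along the chain. His argument proves an overlap bound for dominated laws, renormalizes the positive and negative parts of the error, and argues by contradiction. It then truncates densities to reach general initial laws. It covers far more kernels than ours, but for the kernel (2), the single recursion (7) below replaces these four steps.

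**Doeblin-type estimates.** Subtracting a common component goes back to Doeblin, and the decomposition in Lemma 1 underlies the splitting method (Nummelin, 1984). Cañizo & Mischler (2021, Sections 2–3) use the same triangle inequality and obtain a contraction with an additive remainder, which they control with a Lyapunov function. Here (2) controls the remainder, so $\Pi_n$ needs no tail assumption. Bounds consisting of a geometric term and a small remainder also appear in warm-start analysis (Lovász & Simonovits, 1993) and in the local mixing estimates of Oberdörster (2026).

**Filter stability.** The usual proof uses backward likelihood functions to construct the conditional Markov chain and then bounds its Dobrushin coefficients (Del Moral & Guionnet, 2001; Cappé et al., 2005). See also Bansaye et al. (2017) for non-conservative semigroups. Lemma 2 is this known estimate. We borrow the backward functions but use them only as weights in (4), so the conditional chain is never constructed.

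The division into sampling and truncation errors, and the induction over assimilation times, follow Chen et al. Our contribution is the reduction of both errors to (4), together with the observation that $\rho_N$ exists without mixing.

## 5 Conclusion

The filtering guarantee for RDA follows from one triangle inequality and two scalar recursions. If only the existence of $\rho_N$ is wanted, the first recursion suffices. Like the original theorem, the result assumes exact denoising and does not cover learned priors or approximate guidance.

## A Filtering analysis

We treat the sampling error first and the truncation error second, then combine them in Theorem 3.

### A.1 Fixed-window convergence

Fix $n$ and drop it from the notation.

**Theorem 2** (Convergence to the window posterior). *If probability laws $\mu^{[K]}$ on noisy windows converge to $\mu$, then $\mu^{[K]}DM^{K-1}\to\Pi$.*

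*Proof.* By (2), $\Pi M(\mathrm du)=\big(\int r(z\mid u)\,\mathrm dz\big)\Pi(\mathrm du)=\Pi(\mathrm du)$. The bound $D(z,\cdot)\le\frac{\bar r}{m(z)}\Pi$ is therefore preserved by $M$. So for a closed ball $B$ centered at the origin and every $k\ge0$,

$$DM^k(z,B^c)\le\varphi_B(z):=\min\Big\{1,\ \frac{\bar r\,\Pi(B^c)}{m(z)}\Big\}.\tag{5}$$

Let $\lambda$ be any input law and put $\xi_k=\lambda DM^k-\Pi$. Then $\xi_{k+1}=\xi_kM$ and $\xi_k(1)=0$. Using (5) and $\Pi(B^c)\le\varphi_B$, we get

$$|\xi_k(B)|=|\xi_k(B^c)|\le|\xi_k|(B^c)\le2\lambda(\varphi_B).\tag{6}$$

The density $r$ has a positive minimum on $B\times B$. Hence $R(u,\cdot)\ge\alpha\mathbf 1_B(u)\,U$, where $U$ is the uniform law on $B$ and $\alpha\in(0,1]$ depends only on $r$ and $B$. Apply Lemma 1 with $L=M$, $a=\alpha\mathbf 1_B$ and $\nu=UD$. Taking total masses and using (6),

$$\|\xi_{k+1}\|\le\|\xi_k\|-\alpha\big(|\xi_k|(B)-|\xi_k(B)|\big)\le(1-\alpha)\|\xi_k\|+4\alpha\lambda(\varphi_B).\tag{7}$$

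Thus $\|\xi_k\|\le2(1-\alpha)^k+4\lambda(\varphi_B)$. Choosing $\lambda=\mu^{[K]}$ and $k=K-1$ gives

$$\limsup_{K\to\infty}\big\|\mu^{[K]}DM^{K-1}-\Pi\big\|\le4\mu(\varphi_B).$$

As the radius of $B$ tends to infinity, $\varphi_B\to0$ pointwise. The right-hand side therefore tends to zero by bounded convergence. □

### A.2 Observation-window approximation

The following is Assumption 1 of Chen et al., required here only at the observed values $y_i$.

**Assumption 1** (Markov dynamics and strong mixing). *The trajectory is Markov with transition kernels $Q_i$. For $1\le i\le N$, there are a probability measure $\kappa_i$ and constants $0<\varsigma_i^-\le\varsigma_i^+<\infty$ such that $L_i(u,\mathrm dv):=\ell_i(v)Q_i(u,\mathrm dv)$ satisfies*

$$\varsigma_i^-\kappa_i\le L_i(u,\cdot)\le\varsigma_i^+\kappa_i\qquad\text{for all }u\in\mathsf X.\tag{8}$$

Write $\varepsilon_i=\varsigma_i^-/\varsigma_i^+\in(0,1]$.

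**Lemma 2** (Truncation error). *Under Assumption 1, every admissible pair $(n,H)$ satisfies*

$$\|\pi_n-\pi_n^H\|\le2\prod_{i=n-H+1}^n(1-\varepsilon_i).$$

*Proof.* Put $s=n-H$. Define $g_n=1$ and $g_{i-1}=L_ig_i$ for $s<i\le n$. By (8), each $g_i$ is bounded above and below by positive constants.

For $j\in\{1,s\}$ and $s<i\le n$, the Markov property gives $\gamma_{j,i}=\gamma_{j,i-1}L_i$. Hence $\gamma_{j,i}(g_i)=\gamma_{j,n}(1)<\infty$ for $s\le i\le n$, and these measures are finite. The signed measures

$$\xi_i=\frac{\gamma_{1,i}}{\gamma_{1,n}(1)}-\frac{\gamma_{s,i}}{\gamma_{s,n}(1)},\qquad s\le i\le n,$$

therefore satisfy

$$\xi_i(g_i)=0,\qquad|\xi_s|(g_s)\le2,\qquad|\xi_n|(g_n)=\|\pi_n-\pi_n^H\|.$$

For $s<i\le n$, take $a=\varepsilon_ig_{i-1}/\kappa_i(g_i)$, so that $\xi_{i-1}(a)=0$. The upper bound in (8) gives $a\le\varsigma_i^-$, and the lower bound then gives $L_i(u,\cdot)\ge a(u)\kappa_i$. Apply Lemma 1 to $\xi_i=\xi_{i-1}L_i$ and integrate $g_i$:

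$$|\xi_i|(g_i)\le|\xi_{i-1}|(g_{i-1})-|\xi_{i-1}|(a)\,\kappa_i(g_i)=(1-\varepsilon_i)\,|\xi_{i-1}|(g_{i-1}).$$

Iterating over $i=s+1,\dots,n$ proves the claim. □

### A.3 Asymptotic filtering accuracy

For an admissible pair, write $d_{n,H}=\|\pi_n-\pi_n^H\|$.

**Theorem 3** (Limiting error of RDA). *In the setting of Section 2:*

1. *For $n_0\le n\le N$, $\mathrm{Law}(\widehat x_n^{[K]})\to\pi_n^H$. Consequently, $\|\mathrm{Law}(\widehat x_n^{[K]})-\pi_n\|\to d_{n,H}$.*
2. *There is $\rho_N\in(0,1)$, depending only on the physical model and $y_{1:N}$, such that $d_{n,H}\le2\rho_N^H$ for all admissible pairs.*
3. *Under Assumption 1, one may take $\rho_N=1-\frac12\min_{1\le i\le N}\varepsilon_i$, the constant of Chen et al.*

*Proof.* (1) The input law at time $n_0$ is constant in $K$. If the input laws at time $n$ converge, then $\Lambda_n^{[K]}\to\Pi_n$ by Theorem 2, and by (3) the next input laws converge to $\Pi_nS_n$. By induction, $\Lambda_n^{[K]}\to\Pi_n$ at every time. Taking current-frame marginals gives the claim.

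(2) By equation (1), $\pi_n^H(A)=0$ implies $\pi_n(A)=0$. The two laws are thus not mutually singular, so $d_{n,H}<2$. There are finitely many admissible pairs. Let $\rho_N$ be the largest of $\frac12$ and the numbers $(d_{n,H}/2)^{1/H}$ over all these pairs. Each of these numbers is less than 1 and is determined by the physical model and the record.

(3) Each of the $H$ factors in Lemma 2 is at most $1-\frac12\min_i\varepsilon_i$, which lies in $(0,1)$. □

### A.4 Interpretation of the constant

Part 2 holds even for deterministic dynamics, so it does not by itself say that old observations are forgotten. For example, let $x_i=x_0$ be a fair bit. Observe it with Gaussian noise at time 1, and let all later observations be uninformative. Then $d_{N,H}$ equals the same number $d$ for all $1\le H\le N-2$, and $d>0$ whenever $\ell_1(0)\ne\ell_1(1)$. Any valid $\rho_N$ is at least $(d/2)^{1/(N-2)}$, which tends to 1 as $N$ grows.

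The quantitative content of the theorem lies in Lemma 2 and part 3. If $\varepsilon_i\ge\varepsilon>0$ for all $i$, the limiting error is at most $2(1-\varepsilon)^H$, whatever the length of the record.
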